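\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bDelta}{\boldsymbol\Delta}

\title{Sharp rates for tail-robust estimation of factor-adjusted vector autoregressive models}
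\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ observations of a $p$-variate time series composed of latent factors and a vector autoregressive (VAR) process with at most $s$ non-zero coefficients per equation, when only $2+2\epsilon$ moments are finite. For bounded row sums of the coefficients and up to logarithms, Dijk and Cho (2025) estimate each equation with Euclidean error $\sqrt s\,n^{-\epsilon/(1+\epsilon)}+\sqrt{s/p}$. We improve both terms with a polynomial-time estimator that truncates the data at two levels. Under their assumptions, the second term is reduced to $1/\sqrt p$, and their requirement $s\lesssim\sqrt p$ is relaxed to $s\lesssim p$. If the innovations are martingale differences, the first term is reduced to $s^{1/(2\epsilon)}/\sqrt n$, so that the tails affect the exponent of the sparsity and no longer that of the sample size. Both resulting rates are shown to be minimax optimal up to logarithms. The term $1/\sqrt p$ arises from an exact lack of identifiability.
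\end{abstract}

\textbf{Keywords:} Heavy tail, factor modelling, vector autoregression, instrumental variable, minimax rate

\section{Introduction}

A vector autoregressive (VAR) model for $p$ series has $p^2$ coefficients at each lag, and for large $p$ it is usually fitted under a sparsity constraint (Basu and Michailidis, 2015; Han et al., 2015). Economic and financial panels display co-movements that sparse models describe poorly. The factor-adjusted VAR model attributes these to a few latent factors and fits a sparse VAR to the remainder (Fan et al., 2023; Barigozzi et al., 2024; Krampe and Margaritella, 2025).

The same panels tend to have heavy tails. For an observed VAR process with $2+2\epsilon$ moments, Wang and Tsay (2023) and Liu and Zhang (2025) apply $\ell_1$-regularisation to truncated data, and the former show that the exponent in the rate $n^{-\epsilon/(1+\epsilon)}$ cannot be improved in general. Dijk and Cho (2025) treat factors and heavy tails together. To describe their main result, let
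\begin{equation}\label{eq:rates}
\delta=\frac{\log(p)\log^2(n)}{n},\qquad \psi=\delta^{\epsilon/(1+\epsilon)},
\end{equation}
and suppose that each equation has at most $s$ non-zero coefficients, with $\ell_1$-norm at most $L-1$. They bound the Euclidean error of every equation by a multiple of $L\sqrt s(\psi+p^{-1/2})$, provided that $s(\psi+p^{-1/2})$ is small. To our knowledge, this is the best available bound for the model under such a moment condition.

The two terms are the costs of heavy tails and of the latency of the factors. We determine the true order of each. The results are as follows, where $c_0$ is a small constant.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Innovations & Error per equation & Condition\\
\midrule
Dijk and Cho (2025) & white noise & $L(\sqrt s\,\psi+\sqrt{s/p})$ & $s(\psi+p^{-1/2})\le c_0$\\
Proposition~\ref{prop:wn} & white noise & $L(\sqrt s\,\psi+1/\sqrt p)$ & $s(\psi+p^{-1})\le c_0$\\
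Proposition~\ref{prop:md} & martingale difference & $L(s^{1/(2\epsilon)}\sqrt\delta+1/\sqrt p)$ & $s(\psi+p^{-1})\le c_0$\\
\bottomrule
\end{tabular}
\end{center}
The second line needs no assumption beyond those of the first. The third covers independent innovations as well as conditional heteroscedasticity of unknown form. For bounded $s$ and $p\ge n$, it gives the rate $n^{-1/2}$ up to logarithms, however small $\epsilon$ is. Proposition~\ref{prop:lower} shows that, up to logarithms, the second line is minimax optimal in all of $(n,p,s,L)$, and the third in $(n,p,s)$. We also find the sharp cost of the factors when the idiosyncratic autocovariances have small row sums.

Several ingredients have precedents. Bounded functions of lagged values have long served as instruments in univariate autoregression (Denby and Martin, 1979; So and Shin, 1999). For regression with independent data and observed covariates, Zhou et al.\ (2026) show that the tails of the design govern localisation, while those of the score govern the final rate. Measuring a dense bias in the Euclidean norm underlies the methods of Chernozhukov et al.\ (2017) and \'Cevid et al.\ (2020). Observationally equivalent Gaussian models give a lower bound for factor-augmented regression in arXiv:2511.12435. The main difficulty here is that the VAR process is latent, and that removing the factors must not bring back an error of order $\psi$.

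Section~\ref{sec:model} sets out the model and Section~\ref{sec:method} the estimator. The upper and lower bounds are stated in Section~\ref{sec:theory} and proved in the Appendix.

\paragraph{Notations.}
We use $|\cdot|_a$ for element-wise norms of vectors and matrices, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The $i$-th column of $\mb M$ is $\mb M_{(i)}$, the $i$-th coordinate vector is $\mb e_i$, and $\mb 1_S$ is the indicator vector of a set $S$. For a random variable $Y$, its truncation at $b>0$ is $Y(b)=\mathrm{sign}(Y)(|Y|\wedge b)$, and vectors are truncated element-wise. Constants, including those hidden in $\lesssim$, depend only on $r$, $d$ and the constants in the assumptions, unless stated otherwise. We take $n,p\ge3$.

\section{Factor-adjusted vector autoregressive model}\label{sec:model}

We observe $\mb X_1,\dots,\mb X_n\in\mathbb R^p$ from
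\begin{equation}\label{eq:model}
\mb X_t=\bLambda\mb F_t+\bxi_t,\qquad \bxi_t=\mb A_1\bxi_{t-1}+\dots+\mb A_d\bxi_{t-d}+\beps_t,
\end{equation}
where $\mb F_t\in\mathbb R^r$, and $r$ and $d$ are fixed and known. The innovations $\beps_t$ form a centred white noise and $\{\bxi_t\}$ is the causal, weakly stationary solution of a stable VAR equation. In particular, $\beps_t$ is uncorrelated with $\bxi_u$ for $u<t$. The factors need not be stationary.

\begin{assumption}\label{a:load}
$\mathrm{Cov}(\mb F_t)=\mb I$ for all $t$. For some $M>0$, we have $|\bLambda|_\infty\le M$ and the eigenvalues of $p^{-1}\bLambda^\top\bLambda$ are at least $1/M$.
\end{assumption}

\begin{assumption}\label{a:spec}
The eigenvalues of the spectral density matrix of $\{\bxi_t\}$ lie in $[m_\xi,M_\xi]\subset(0,\infty)$ at all frequencies.
\end{assumption}

\begin{assumption}\label{a:mom}
For some $\epsilon\in(0,1]$ and $q=2+2\epsilon$, we have $\E|\xi_{it}|^q\le M_\epsilon$ and $\E|F_{jt}|^q\le M_\epsilon$ for all $i$, $j$ and $1\le t\le n$.
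\end{assumption}

These follow from Assumptions~1--3 of Dijk and Cho (2025), with constants uniform in $p$ as in their proofs. We do not need the eigenvalues of $\bLambda^\top\bLambda$ to be distinct. By Assumption~\ref{a:spec}, the covariance matrix of any stack of consecutive $\bxi_t$ has its eigenvalues in $[2\pi m_\xi,2\pi M_\xi]$ (Basu and Michailidis, 2015, Proposition~2.3).

Write $\mathbb A=[\mb A_1,\dots,\mb A_d]=[\bbeta_1,\dots,\bbeta_p]^\top$ and $\bGamma_\xi(h)=\E(\bxi_t\bxi_{t-h}^\top)$. Let $s_i$ be the number of non-zero entries of $\bbeta_i$, and $s_0=\sum_{i=1}^p s_i$. The rates are expressed through numbers $s,L,k\ge1$ such that
\begin{equation}\label{eq:class}
\max_{1\le i\le p}s_i\le s,\qquad 1+\|\mathbb A\|_\infty\le L,\qquad \max_{|h|\le d}\|\bGamma_\xi(h)\|_\infty\le k,
\end{equation}
where $k=\infty$ is permitted. The variance of $\xi_{it}-\varepsilon_{it}$ does not exceed that of $\xi_{it}$, so $|\bbeta_i|_2^2\le M_\xi/m_\xi$. We may therefore take $L\lesssim\sqrt s$, and we do so throughout.

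\section{Methodology}\label{sec:method}

The method uses two truncation levels,
\[
1\le\kappa\le\tau=\delta^{-1/q}.
\]
The level $\tau$ is that of Dijk and Cho (2025), and is applied to the responses and the regressors. The level $\kappa$ is applied to the instruments.

\subsection{Data truncation and factor structure estimation}

Element-wise truncation distorts the linear factor structure, so we average over the cross-section first and truncate afterwards. Let $\wh{\mb E}$ contain $r$ leading orthonormal eigenvectors of the untruncated matrix $n^{-1}\sum_t\mb X_t\mb X_t^\top$, and set
\[
\wh{\mb f}_t=\frac{\wh{\mb E}^\top\mb X_t}{\sqrt p},\qquad
\wh\bLambda=\frac1n\sum_{t=1}^n\mb X_t(\tau)\,\phi(\wh{\mb f}_t)^\top,\qquad
\phi(\mb x)=\frac{\mb x}{1\vee|\mb x|_2}.
\]
The map $\phi$ biases $\wh\bLambda$ substantially, but to first order only through an $r\times r$ matrix acting on the right. This leaves the column space intact. Let $\mb P$ be the orthogonal projection onto the column space of $\wh\bLambda$ and $\mb Q=\mb I-\mb P$. The idiosyncratic component is estimated at both levels by
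\[
\wh\bxi_t^{\,b}=\mb Q\mb X_t(b),\qquad b\in\{\kappa,\tau\}.
\]

\subsection{VAR parameter estimation}

Let $\wh\bzeta_t^{\,b}\in\mathbb R^{pd}$ stack $\wh\bxi_{t-1}^{\,b},\dots,\wh\bxi_{t-d}^{\,b}$. With $N=n-d$, define
\[
\wh\bGamma=\frac1N\sum_{t=d+1}^n\wh\bzeta_t^{\,\kappa}(\wh\bzeta_t^{\,\tau})^\top,\qquad
\wh\bgamma=\frac1N\sum_{t=d+1}^n\wh\bzeta_t^{\,\kappa}(\wh\bxi_t^{\,\tau})^\top.
\]
Our estimator is $\wh{\mathbb A}=[\wh\bbeta_1,\dots,\wh\bbeta_p]^\top$, where
\begin{equation}\label{eq:est}
\wh\bbeta_i\in\arg\min\big\{|\bbeta|_1:\ \wh\bgamma_{(i)}-\wh\bGamma\bbeta\in\mathcal K\big\},\qquad
\mathcal K=\{\mb x+\mb y:\ |\mb x|_\infty\le\lambda,\ |\mb y|_2\le\eta\},
\end{equation}
and $\wh\bbeta_i=\mb 0$ if the constraint cannot be met. This is a second-order cone programme, which is a Dantzig selector (Cand\`es and Tao, 2007) when $\eta=0$. The cube in $\mathcal K$ absorbs the sampling error. The ball absorbs the bias from removing the factors, which may be of order $L/\sqrt p$ in one coordinate but cannot be so in many at once.

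\subsection{Tuning parameter selection}

For white noise innovations we take $\kappa=\tau$. For martingale differences, every bounded function of the past is a valid instrument. Then $\kappa$ only has to keep the instruments informative, for which $\kappa\asymp s^{1/(2\epsilon)}$ suffices. The values of $\lambda$ and $\eta$ are given with the results. These choices are theoretical, as they involve $\epsilon$ and the bounds in~\eqref{eq:class}.

\section{Theoretical results}\label{sec:theory}

The next two conditions are Assumptions~4 and~5 of Dijk and Cho (2025).

\begin{assumption}\label{a:mix}
For some $c_\alpha>0$, the process $\{\mb F_t\}$ and each bivariate process $\{(\xi_{it},\xi_{jt})\}$ have $\alpha$-mixing coefficients satisfying $\alpha(m)\le\exp(-2c_\alpha m)$.
\end{assumption}

\begin{assumption}\label{a:ind}
$\{\mb F_t\}$ is independent of $\{\bxi_t\}$.
\end{assumption}

In the upper bounds we assume that
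\begin{equation}\label{eq:sparse}
s(\psi+p^{-1})\le c_0
\end{equation}
for a sufficiently small constant $c_0$. We write $\varpi=C\{p^{-1}+(\log(n)\log(p))^{-\epsilon/(1+\epsilon)}\}$ with a sufficiently large constant $C$, so that $\varpi\to0$ as $p\to\infty$. The first result concerns the factor step.

\begin{proposition}\label{prop:factor}
Let Assumptions~\ref{a:load}--\ref{a:ind} and~\eqref{eq:sparse} hold. There are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\varpi$ and a random variable $R\ge0$ with $\E(R^2)\lesssim n^{-1}+p^{-1}$ such that on $\mathcal E$, with $\rho=\sqrt\delta+R$,
\[
\rho^2\lesssim\psi+\frac1p,\qquad |\mb P|_\infty\lesssim\frac1p,\qquad |\mb Q\bLambda|_\infty\lesssim\rho,\qquad
\max_j\frac1n\sum_{t=1}^n(\mb P\bxi_t)_j^2\lesssim\rho^2 .
\]
\end{proposition}

Since $\rho=O_P(\sqrt\delta+p^{-1/2})$, the factors are removed from all series simultaneously at a rate free of $\epsilon$. For other approaches to factor estimation with few or no moments, see He et al.\ (2022) and Cen et al.\ (2026). We now turn to the VAR parameters.

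\begin{proposition}\label{prop:wn}
Let Assumptions~\ref{a:load}--\ref{a:ind} and~\eqref{eq:sparse} hold, let $\kappa=\tau$, and fix a sufficiently large constant $C_1$. The following hold with probability at least $1-\varpi$.
\begin{enumerate}[(i)]
\item If $\lambda=C_1L(\psi+p^{-1})$ and $\eta=C_1L/\sqrt p$, then
\begin{align*}
\max_i|\wh\bbeta_i-\bbeta_i|_2&\lesssim L\Big(\sqrt s\,\psi+\frac1{\sqrt p}\Big), &
\|\wh{\mathbb A}-\mathbb A\|_\infty&\lesssim L\Big(s\psi+\sqrt{\frac sp}\Big),\\
|\wh{\mathbb A}-\mathbb A|_2&\lesssim L\Big(\sqrt{s_0}\,\psi+\sqrt{\frac{s_0\wedge p}{p}}\Big), &
|\wh{\mathbb A}-\mathbb A|_1&\lesssim L\Big(s_0\psi+\sqrt{\frac{s_0(s_0\wedge p)}{p}}\Big).
\end{align*}
\item If $\lambda=C_1L(\psi+k/p)$ and $\eta=0$, then for all $i$,
\[
|\wh\bbeta_i-\bbeta_i|_2\lesssim L\sqrt{s_i}\,(\psi+k/p),\qquad |\wh\bbeta_i-\bbeta_i|_1\lesssim Ls_i(\psi+k/p).
\]
\end{enumerate}
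\end{proposition}

\begin{rem}
In the norms $\|\cdot\|_\infty$, $|\cdot|_2$ and $|\cdot|_1$, the second terms obtained by Dijk and Cho (2025) are $Ls/\sqrt p$, $L\sqrt{s_0/p}$ and $Ls_0/\sqrt p$. When a fixed fraction of the equations have of order $s$ non-zero coefficients, part~(i) gains a factor $\sqrt s$ in all three.

With independent innovations and more than eight moments, Krampe and Margaritella (2025, Theorem~2 of the arXiv version) bound the contribution of the factors to $|\wh\bbeta_i-\bbeta_i|_2$ by an expression containing $s^{3/2}k/p$. Their $k$ involves lag zero only and they do not assume mixing, so the settings are not nested. Parts~(i) and~(ii) give $L\min(p^{-1/2},\sqrt s\,k/p)$, which for a given $k$ is smaller by at least a factor $s/L\gtrsim\sqrt s$.
\end{rem}

The term in $\psi$ can be improved under a standard condition on the innovations. It involves no further moments and no symmetry.

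\begin{assumption}\label{a:md}
$\E(\beps_t\mid\bxi_u,\,u<t)=\mb 0$ for all $t$.
\end{assumption}

\begin{proposition}\label{prop:md}
Let Assumptions~\ref{a:load}--\ref{a:md} and~\eqref{eq:sparse} hold, and let $1\le K\le\log(n)$. For suitable constants $C_0,C_1$ and with $\omega$ as below, set
\[
\kappa=(C_0s)^{1/(2\epsilon)},\qquad \eta=C_1L\big(\sqrt\delta+K/\sqrt p\big),\qquad \lambda=C_1\omega+\eta/\sqrt s .
\]
The following hold with probability at least $1-2\varpi-CK^{-2}$.
\begin{enumerate}[(i)]
\item With $\omega=L\kappa^{1-\epsilon}\sqrt\delta$,
\[
\max_i|\wh\bbeta_i-\bbeta_i|_2\lesssim L\Big(s^{1/(2\epsilon)}\sqrt\delta+\frac K{\sqrt p}\Big).
\]
\item Suppose that Assumption~\ref{a:mix} holds for all subprocesses of $\{\bxi_t\}$ with at most $s+2$ coordinates. With $\omega=(\kappa^{1-\epsilon}+L\kappa\sqrt\psi)\sqrt\delta$,
\[
\max_i|\wh\bbeta_i-\bbeta_i|_2\lesssim\big(1+L\sqrt{s\psi}\big)s^{1/(2\epsilon)}\sqrt\delta+\frac{KL}{\sqrt p}.
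\]
\end{enumerate}
In both cases, $\|\wh{\mathbb A}-\mathbb A\|_\infty$ obeys the same bound multiplied by $\sqrt s$.
\end{proposition}

\begin{rem}
We have
\[
s^{1/(2\epsilon)}\sqrt\delta=\sqrt s\,\psi\cdot(s\psi)^{(1-\epsilon)/(2\epsilon)} .
\]
The first term in~(i) is thus never of larger order than that of Proposition~\ref{prop:wn}, and is of smaller order whenever $\epsilon<1$ and $s\psi\to0$. For example, suppose that three moments are finite, $s$ is bounded and $p\ge n$. Taking $K=\log(n)$ gives an error of order $\sqrt\delta$ with probability tending to one, against $\delta^{1/3}$ in Dijk and Cho (2025). Without factors, the corresponding rates of Wang and Tsay (2023) and Liu and Zhang (2025) are $n^{-1/3}$ and $n^{-1/4}$ up to logarithms, the latter for independent innovations.
\end{rem}

For the lower bounds, let $\mathcal P(s,L,k)$ be the class of models~\eqref{eq:model} with $r=d=1$ that satisfy Assumptions~\ref{a:load}--\ref{a:ind} and~\eqref{eq:class}. Here $M$, $M_\xi$, $M_\epsilon$, $1/m_\xi$ and $1/c_\alpha$ are fixed and exceed an absolute constant. Let $\mathcal P_{\rm md}(s,L,k)$ be the subclass satisfying Assumption~\ref{a:md}, and put $\delta_0=\log(p/s)/n$ and $\psi_0=\delta_0^{\epsilon/(1+\epsilon)}$.

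\begin{proposition}\label{prop:lower}
Let $s$ be an integer with $2\le s\le p/8$, and let $2\le L\le2\sqrt s$ and $k\ge L$. There is $c>0$, depending only on $\epsilon$, for which the following hold.
\begin{enumerate}[(i)]
\item There are two Gaussian models in $\mathcal P_{\rm md}(s,L,k)$ under which $\{\mb X_t\}_{t\in\mathbb Z}$ has the same law, and whose coefficients satisfy
\[
\max_i|\bbeta_i-\bbeta_i'|_2\ge cL\min\big(p^{-1/2},\sqrt s\,k/p\big).
\]
\item If $s\psi_0\le1$, then with the infimum taken over all estimators,
\[
\inf_{\wh{\mathbb A}}\sup_{\mathcal P(s,L,k)}\mathbb P\Big(\max_i|\wh\bbeta_i-\bbeta_i|_2\ge cL\sqrt s\,\psi_0\Big)\ge\frac13 .
\]
\item If $s\psi_0\le1$, then
\[
\inf_{\wh{\mathbb A}}\sup_{\mathcal P_{\rm md}(s,L,k)}\mathbb P\Big(\max_i|\wh\bbeta_i-\bbeta_i|_2\ge c\,s^{1/(2\epsilon)}\sqrt{\delta_0}\Big)\ge\frac13 .
\]
\end{enumerate}
All three bounds hold in the norm $\|\cdot\|_\infty$ after multiplication by $\sqrt s$. They remain valid if $\{\bxi_t\}$ is required to be $1$-dependent.
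\end{proposition}

\begin{rem}
Under~\eqref{eq:sparse}, and up to logarithms in the first term, the minimax error per equation over $\mathcal P(s,L,k)$ is therefore
\[
L\sqrt s\,n^{-\epsilon/(1+\epsilon)}+L\min\big(p^{-1/2},\sqrt s\,k/p\big).
\]
Over $\mathcal P_{\rm md}(s,L,\infty)$ with bounded $L$, it is
\[
s^{1/(2\epsilon)}n^{-1/2}+Lp^{-1/2}.
\]
Under the mixing condition of Proposition~\ref{prop:md}~(ii), the latter formula extends to $L^2s\psi\lesssim1$. The exponent of $n$ in Proposition~\ref{prop:lower}~(ii) is due to Wang and Tsay (2023), and our proof of that part uses the rare-atom device of Devroye et al.\ (2016). It is included to settle the dependence on $s$ and $L$ in the present class.
\end{rem}

\section{Conclusions}

Latent factors cost $L/\sqrt p$ per equation in the worst case, and no increase in the sample size removes this cost. Heavy tails slow the rate in $n$ when the innovations are merely uncorrelated. For martingale differences they instead raise the exponent of $s$ from $1/2$ to $1/(2\epsilon)$. We have not determined the exact logarithmic factors or, for martingale differences, the optimal dependence on $k$ and on large $L$. The constants in Proposition~\ref{prop:md} deteriorate as $\epsilon\to0$, and data-driven tuning and finite-sample performance remain to be studied.

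\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. \emph{J. Bus. Econ. Stat.} 42.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.
\item Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions}, Vol.~1. Kendrick Press.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: Factor model estimation without moment constraints. arXiv:2611.10358.
\item \'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.
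\item Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.} 45.
\item Denby, L. and Martin, R. D. (1979). Robust estimation of the first-order autoregressive parameter. \emph{J. Amer. Statist. Assoc.} 74.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Dijk, D. and Cho, H. (2025). Tail-robust estimation of factor-adjusted vector autoregressive models for high-dimensional time series. arXiv:2509.22235.
\item Fan, J., Masini, R. and Medeiros, M. C. (2023). Bridging factor and sparse models. \emph{Ann. Statist.} 51.
\item Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16.
\item He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. \emph{J. Bus. Econ. Stat.} 40.
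\item Krampe, J. and Margaritella, L. (2025). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.
\item Liu, L. and Zhang, D. (2025). A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}. IMS.
\item So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \emph{Econometric Theory} 15.
\item \emph{Transfer learning for high-dimensional factor-augmented sparse linear model} (2025). arXiv:2511.12435.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51.
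\item Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

By~\eqref{eq:sparse}, we may assume that $\psi$ and $1/p$ are small, and in particular that $n\ge2d$, $p>r$ and $\delta\le\psi\le1$. We often use the identities
\begin{equation}\label{eq:id}
\tau^{-2\epsilon}=\tau^2\delta=\tau^{1-\epsilon}\sqrt\delta=\psi,\qquad
\tau^{1-q}=\tau\delta=\psi/\tau=\sqrt{\delta\psi}.
\end{equation}
We write $\av{Y_t}$ for the average over $d<t\le n$ when lags are involved, and over $1\le t\le n$ otherwise. For non-negative terms, an average over $N$ of the $n$ time points is at most twice the full average.

Let $\mb B=(p^{-1}\bLambda^\top\bLambda)^{1/2}$, $\mb U=p^{-1/2}\bLambda\mb B^{-1}$ and $\mb f_t=\mb B\mb F_t$. Then
\[
\mb X_t=\sqrt p\,\mb U\mb f_t+\bxi_t,\qquad \mb U^\top\mb U=\mb I,\qquad |\mb U|_\infty\lesssim p^{-1/2},\qquad \E(\mb f_t\mb f_t^\top)\succeq\mb I/M .
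\]
Define $w_{jt}=M|\mb F_t|_1+|\xi_{jt}|$, so that $|X_{jt}|\le w_{jt}$ and $\E(w_{jt}^q)\lesssim1$. Let $\widetilde{\mb F}_t=\mb F_t\ind{M|\mb F_t|_1\le\tau}$.

The vectors $\bzeta_t$ and $\mb Z_t$ stack lags $1,\dots,d$ of $\bxi_t$ and $\mb X_t$, respectively, and a bar denotes the stack of lags $0,\dots,d$. With $\btheta_i=(\mb e_i^\top,-\bbeta_i^\top)^\top$, we have $|\btheta_i|_1\le L$ and $\btheta_i^\top\bar\bxi_t=\varepsilon_{it}$. The residual of the estimating equation at the true parameter is
\begin{equation}\label{eq:res}
\mb r_i=\wh\bgamma_{(i)}-\wh\bGamma\bbeta_i=\big\langle\wh\bzeta_t^{\,\kappa}\,(\wh\xi_{it}^{\,\tau}-\bbeta_i^\top\wh\bzeta_t^{\,\tau})\big\rangle .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:factor}}

Set $\mb S=p^{-1}\av{\bxi_t\bxi_t^\top}$, $\mb G=p^{-1/2}\av{\bxi_t\mb f_t^\top}$, $\bPhi=\av{\mb f_t\mb f_t^\top}$ and
\[
R^2=|\mb G|_2^2+\mathrm{Tr}(\mb U^\top\mb S\mb U).
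\]
The trace has expectation at most $2\pi M_\xi r/p$. Conditioning on the factors, Assumptions~\ref{a:spec} and~\ref{a:ind} give $\E(\sum_t\xi_{jt}f_{lt})^2\le2\pi M_\xi\sum_t\E(f_{lt}^2)\lesssim n$. Hence $\E(R^2)\lesssim n^{-1}+p^{-1}$.

From now on we work on the event $\mathcal E$ of Lemma~\ref{lem:event} below. By (E2) and (E4),
\[
\|\mb S\|_2\le\frac2p\big\|\av{\bxi_t(\tau)\bxi_t(\tau)^\top}\big\|_2+\frac2p\av{|\bxi_t-\bxi_t(\tau)|_2^2}\lesssim\frac1p+\psi .
\]
Also $\|\mb G\|_2^2\le\|\mb S\|_2\|\bPhi\|_2$ by the Cauchy--Schwarz inequality. With (E5), this gives $\rho^2\lesssim\psi+p^{-1}$.

\emph{The factors.} We have
\[
p^{-1}\av{\mb X_t\mb X_t^\top}=\mb U\bPhi\mb U^\top+\mb G\mb U^\top+\mb U\mb G^\top+\mb S,
\]
and this matrix has bounded spectral norm. Let $\wh{\mb E}_\perp$ contain its last $p-r$ eigenvectors, and let $\mb D$ be the diagonal matrix of their eigenvalues. On the orthogonal complement of $\mb U$ its quadratic form is that of $\mb S$, so $\|\mb D\|_2\le\|\mb S\|_2$ by the Courant--Fischer theorem. Multiplying by $\wh{\mb E}_\perp^\top$ on the left and $\mb U$ on the right,
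\[
\wh{\mb E}_\perp^\top\mb U\bPhi=\mb D\wh{\mb E}_\perp^\top\mb U-\wh{\mb E}_\perp^\top(\mb G+\mb U\mb G^\top\mb U+\mb S\mb U).
\]
Since $\|\mb S\mb U\|_2\le\|\mb S\|_2^{1/2}R\le R$, we obtain $\{(2M)^{-1}-\|\mb S\|_2\}\|\wh{\mb E}_\perp^\top\mb U\|_2\le3R$. Aligning the principal vectors of the two subspaces gives an orthogonal matrix $\mb O$ with $\|\wh{\mb E}\mb O-\mb U\|_2\le\sqrt2\|\wh{\mb E}_\perp^\top\mb U\|_2\lesssim R$. From
\[
\mb O^\top\wh{\mb f}_t-\mb f_t=p^{-1/2}(\wh{\mb E}\mb O-\mb U)^\top\mb X_t+p^{-1/2}\mb U^\top\bxi_t,
\]
it follows that $\av{|\mb O^\top\wh{\mb f}_t-\mb f_t|_2^2}\lesssim R^2$.

\emph{The loadings.} The map $\phi$ is the projection onto the unit ball, so it is $1$-Lipschitz and commutes with orthogonal matrices. By (E1) with $b=1$, we have $\max_j\av{X_{jt}(\tau)^2}\lesssim1$. The Cauchy--Schwarz inequality then gives
\[
\big|\wh\bLambda\mb O-\av{\mb X_t(\tau)\phi(\mb f_t)^\top}\big|_\infty\lesssim R .
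\]
Let $\mb J=\av{\E\{\mb f_t\phi(\mb f_t)^\top\}}$, a symmetric matrix. As $\E\{\bxi_t\phi(\mb f_t)^\top\}$ vanishes, (E3) yields $|\wh\bLambda\mb O-\sqrt p\,\mb U\mb J|_\infty\lesssim\rho$. For a unit vector $\mb v$ and $x\ge1$,
\[
\mb v^\top\mb J\mb v\ge x^{-1}\big\langle\E\{(\mb v^\top\mb f_t)^2\ind{|\mb f_t|_2\le x}\}\big\rangle\ge x^{-1}(M^{-1}-Cx^{-2\epsilon}).
\]
Taking $x$ to be a large constant shows that $\|\mb J^{-1}\|_2\lesssim1$. Thus
\[
\mb V:=p^{-1/2}\wh\bLambda\mb O\mb J^{-1}=\mb U+\bDelta,\qquad |\bDelta|_\infty\lesssim\rho/\sqrt p,\qquad\|\bDelta\|_2\lesssim\rho .
\]
As $\rho$ is small, the singular values of $\mb V$ are at least $1/2$, and $|\mb V|_\infty\lesssim p^{-1/2}$. Hence $\mb P=\mb V(\mb V^\top\mb V)^{-1}\mb V^\top$ satisfies $|\mb P|_\infty\lesssim1/p$, which implies
\begin{equation}\label{eq:Q}
\|\mb Q\|_\infty\lesssim1 .
\end{equation}
Since $\mb Q\mb V$ vanishes, $\mb Q\bLambda=-\sqrt p\,\mb Q\bDelta\mb B$, and so $|\mb Q\bLambda|_\infty\lesssim\rho$. Finally,
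\[
\av{(\mb P\bxi_t)_j^2}\lesssim p^{-1}\av{|\mb V^\top\bxi_t|_2^2}=\mathrm{Tr}(\mb V^\top\mb S\mb V)\lesssim R^2+\|\mb S\|_2\,\rho^2\lesssim\rho^2
\]
uniformly in $j$. \qed

\subsubsection{Preliminary results for Proposition~\ref{prop:factor}}

We use Theorem~2 of Merlev\`ede et al.\ (2009). It states that for $|Y_t|\le B$ with $\alpha(m)\le e^{-2c'm}$, and for $l\ge2$,
\[
\mathbb P\Big(\Big|\sum_{t=1}^l(Y_t-\E Y_t)\Big|\ge x\Big)\le2\exp\Big(-\frac{c''x^2}{v^2l+B^2+xB\log^2(l)}\Big),
\]
where $c''>0$ depends only on $c'$, and $v^2=\sup_t\{\mathrm{Var}(Y_t)+2\sum_{u>t}|\mathrm{Cov}(Y_t,Y_u)|\}$.

Call $\{Y_t\}$ \emph{local} if, for some fixed $i$ and $j$, each $Y_t$ is a function of $(\mb F_u,\xi_{iu},\xi_{ju})$, $t-d\le u\le t$. We set $Y_t=0$ outside the range of averaging. Mixing coefficients are subadditive over independent processes (Bradley, 2007, Theorem~6.2). A local sequence therefore has $\alpha(m)\le\min\{1/4,2e^{-2c_\alpha(m-d)}\}\le e^{-2c'm}$ for a constant $c'>0$.

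\begin{lemma}\label{lem:dev}
Let $\{Y_t\}$ be local.
\begin{enumerate}[(a)]
\item If $|Y_t|\le B$ and $\E(Y_t^2)\le\sigma^2$, then $|\av{Y_t-\E Y_t}|\lesssim\sigma\sqrt\delta+B\delta$ with probability at least $1-2p^{-3}$.
\item If $\E|Y_t|^{1+\epsilon}\lesssim1$, then $\E|\av{Y_t-\E Y_t}|\lesssim(\log(n)/n)^{\epsilon/(1+\epsilon)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The covariance inequality for bounded mixing variables gives $|\mathrm{Cov}(Y_t,Y_{t+m})|\le\sigma^2\wedge4B^2e^{-2c'm}$. Splitting the sum at a large multiple of $\log(n)$, we get $v^2\lesssim\sigma^2\log(n)+B^2/n$. Now apply the inequality above with $x$ a large multiple of $n(\sigma\sqrt\delta+B\delta)$.

(b) Let $B=(n/\log(n))^{1/(1+\epsilon)}$. Then $\E|Y_t-Y_t(B)|\lesssim B^{-\epsilon}$ and $\E\{Y_t(B)^2\}\lesssim B^{1-\epsilon}$. By the bound on $v^2$, the variance of $\av{Y_t(B)}$ is of order at most $B^{1-\epsilon}\log(n)/n+B^2/n^2\lesssim B^{-2\epsilon}$.
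\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\varpi$ on which the following hold, with constants not depending on $\kappa$.
\begin{enumerate}[label=\upshape(E\arabic*)]
\item $\max_j\av{(w_{jt}\wedge\tau)^2\ind{w_{jt}>b}}\lesssim b^{-2\epsilon}$ for $b\in\{1,\kappa,\tau\}$.
\item For $0\le h,h'\le d$, and also for the full average when $h=h'=0$,
\[
\big|\av{\bxi_{t-h}(\tau)\bxi_{t-h'}(\tau)^\top}-\bGamma_\xi(h'-h)\big|_\infty+\big|\av{\bxi_{t-h}(\tau)\widetilde{\mb F}_{t-h'}^\top}\big|_\infty\lesssim\psi .
\]
\item $\big|\av{\mb X_t(\tau)\phi(\mb f_t)^\top-\E\{\mb X_t\phi(\mb f_t)^\top\}}\big|_\infty\lesssim\sqrt\delta$.
\item $p^{-1}\sum_j\av{\xi_{jt}^2\ind{|\xi_{jt}|>\tau}}\lesssim\psi$.
\item The eigenvalues of $\av{\mb f_t\mb f_t^\top}$ lie in $[(2M)^{-1},C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $W\ge0$ and $\E(W^q)\lesssim1$, then
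\[
\E(W^2\ind{W>b})\lesssim b^{-2\epsilon},\qquad \E(W\ind{W>\tau})\lesssim\tau^{1-q},\qquad \E\{(W\wedge\tau)^4\}\lesssim\tau^{2-2\epsilon}.
\]
We apply these with $W$ equal to $w_{jt}$, or to the maximum of two such variables. The means in (E1) are $O(b^{-2\epsilon})$ and the truncation biases in (E2) are $O(\psi)$. In both cases Lemma~\ref{lem:dev}~(a) applies with $B\lesssim\tau^2$ and $\sigma\lesssim\tau^{1-\epsilon}$, and the deviations are $O(\psi)$ by~\eqref{eq:id}. Note that $\psi\le b^{-2\epsilon}$. In (E3) the bias is $O(\tau^{1-q})$, $B=\tau$ and $\sigma\lesssim1$, so the total error is $O(\sqrt\delta)$. A union bound over $O(p^2)$ sequences gives failure probability $O(1/p)$.

The average in (E4) has mean $O(\psi)$, and the mean of the matrix in (E5) has eigenvalues in $[M^{-1},C]$. By Lemma~\ref{lem:dev}~(b), both deviate from their means by $O\{\psi(\log(n)\log(p))^{-\epsilon/(1+\epsilon)}\}$ in expectation. Markov's inequality completes the proof.
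\end{proof}

\subsection{Proof of Proposition~\ref{prop:wn}}

We work on $\mathcal E$ and use Lemmas~\ref{lem:dec} and~\ref{lem:dantzig} below. By Lemma~\ref{lem:dec}~(a),
\[
\wh\bxi_t^{\,\tau}=\mb Q\bxi_t(\tau)+\mb Q\bLambda\widetilde{\mb F}_t+\mb Q\mb z_t^\tau,
\]
and by~\eqref{eq:Q} all three terms have entries of order at most $\tau$. Expand $\av{\wh\bxi_{t-h}^{\,\tau}(\wh\bxi_{t-h'}^{\,\tau})^\top}$ accordingly. In the maximum norm:
\begin{itemize}
\item every product containing the third term is $O(\tau\cdot\psi/\tau)=O(\psi)$;
\item the products of the first and second terms are $O(\psi\rho)$, by (E2) and Proposition~\ref{prop:factor};
\item the product of the second term with itself is $O(\rho^2)$, by (E5) and Proposition~\ref{prop:factor};
\item the product of the first term with itself is $\mb Q\bGamma_\xi(h'-h)\mb Q+O(\psi)$, by (E2) and~\eqref{eq:Q}.
\end{itemize}
Let $\mb H=\E(\bzeta_t\bar\bxi_t^\top)$. As $\kappa=\tau$ and $\rho^2\lesssim\psi+p^{-1}$, we conclude from~\eqref{eq:res} that $\mb r_i=\mb x_i+\mb y_i$, where
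\[
|\mb x_i|_\infty\lesssim L(\psi+p^{-1}),\qquad \mb y_i=(\mb I_d\otimes\mb Q)\mb H(\mb I_{d+1}\otimes\mb Q)\btheta_i .
\]
Now $\mb H\btheta_i=\E(\bzeta_t\varepsilon_{it})=\mb 0$, and hence
\[
\mb y_i=-(\mb I_d\otimes\mb Q)\mb H(\mb I_{d+1}\otimes\mb P)\btheta_i .
\]
Since $|\mb P|_\infty\lesssim1/p$, the vector $(\mb I_{d+1}\otimes\mb P)\btheta_i$ has entries $O(L/p)$ and Euclidean norm $O(L/\sqrt p)$. Moreover $\|\mb H\|_2\le2\pi M_\xi$ and $\|\mb H\|_\infty\le(d+1)k$. Therefore
\[
|\mb y_i|_2\lesssim L/\sqrt p\qquad\text{and}\qquad|\mb y_i|_\infty\lesssim Lk/p .
\]
It follows that $\mb r_i\in\mathcal K$ for all $i$, under either choice of $(\lambda,\eta)$.

As $\kappa^{-2\epsilon}=\psi$, Lemma~\ref{lem:dantzig}~(b) applies under~\eqref{eq:sparse}, and gives~(ii) at once. In case~(i), using $s_i\le p$, it gives
\[
|\wh\bbeta_i-\bbeta_i|_2\lesssim L\big(\sqrt{s_i}\,\psi+p^{-1/2}\ind{s_i>0}\big),\qquad
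|\wh\bbeta_i-\bbeta_i|_1\lesssim L\big(s_i\psi+\sqrt{s_i/p}\big).
\]
At most $s_0\wedge p$ rows have $s_i>0$, and so $\sum_{i=1}^p\sqrt{s_i}\le\sqrt{s_0(s_0\wedge p)}$. The four bounds follow. \qed

\subsubsection{Preliminary results for Proposition~\ref{prop:wn}}

Both lemmas hold on $\mathcal E$, for any given $\kappa\in[1,\tau]$ and $b\in\{\kappa,\tau\}$, with constants not depending on $\kappa$.

\begin{lemma}\label{lem:dec}
\begin{enumerate}[(a)]
\item The vector $\mb z_t^b=\mb X_t(b)-\bLambda\widetilde{\mb F}_t-\bxi_t(\tau)$ satisfies $|\mb z_t^b|_\infty\le3\tau$,
\[
\max_j\av{(\mb Q\mb z_t^b)_j^2}\lesssim b^{-2\epsilon}\quad\text{and}\quad\max_j\av{|(\mb Q\mb z_t^\tau)_j|}\lesssim\psi/\tau .
\]
\item We have $\wh\bxi_t^{\,b}=\bxi_t(\tau)+\mb u_t+\mb g_t^b$, where
\[
\max_j\av{u_{jt}^2}\lesssim\rho^2,\qquad\max_j\av{(g_{jt}^b)^2}\lesssim b^{-2\epsilon},\qquad\max_j\av{|g_{jt}^\tau|}\lesssim\psi/\tau .
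\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $w_{jt}\le b$, no truncation is active and $z_{jt}^b=0$. In any case, each of the three terms of $z_{jt}^b$ is at most $w_{jt}\wedge\tau$ in modulus. Thus $|z_{jt}^b|\le3(w_{jt}\wedge\tau)\ind{w_{jt}>b}$. The claims follow from (E1), which for $b=\tau$ reads $\tau^2\av{\ind{w_{jt}>\tau}}\lesssim\psi$, together with~\eqref{eq:Q} and Minkowski's inequality.

(b) The decomposition holds with
\[
\mb u_t=\mb Q\bLambda\widetilde{\mb F}_t-\mb P\bxi_t,\qquad \mb g_t^b=\mb Q\mb z_t^b+\mb P\{\bxi_t-\bxi_t(\tau)\}.
\]
Proposition~\ref{prop:factor} and (E5) give the bound on $\mb u_t$. Each entry of $\mb P\{\bxi_t-\bxi_t(\tau)\}$ is at most $Cp^{-1}\sum_l|\xi_{lt}|\ind{|\xi_{lt}|>\tau}$ in modulus. By (E4) this has time average $O(\psi/\tau)$, and by Jensen's inequality and (E4) its square has time average $O(\psi)$.
\end{proof}

\begin{lemma}\label{lem:dantzig}
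Let $a^2=\kappa^{-2\epsilon}+p^{-1}$.
\begin{enumerate}[(a)]
\item For all $\mb v\in\mathbb R^{pd}$,
\[
\av{(\mb v^\top\wh\bzeta_t^{\,\kappa})^2}^{1/2}\lesssim|\mb v|_2+a|\mb v|_1,\qquad
\mb v^\top\wh\bGamma\mb v\ge\pi m_\xi|\mb v|_2^2-Ca^2|\mb v|_1^2 .
\]
\item If $sa^2$ is below a sufficiently small constant and $\mb r_i\in\mathcal K$, then
\[
|\wh\bbeta_i-\bbeta_i|_2\lesssim\sqrt{s_i}\,\lambda+\eta\ind{s_i>0},\qquad
|\wh\bbeta_i-\bbeta_i|_1\le2\sqrt{s_i}\,|\wh\bbeta_i-\bbeta_i|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $x_t=\mb v^\top\bzeta_t(\tau)$, $\mb v^\top\wh\bzeta_t^{\,\kappa}=x_t+y_t$ and $\mb v^\top\wh\bzeta_t^{\,\tau}=x_t+y_t'$. By (E2),
\[
2\pi m_\xi|\mb v|_2^2-C\psi|\mb v|_1^2\le\av{x_t^2}\le2\pi M_\xi|\mb v|_2^2+C\psi|\mb v|_1^2 .
\]
We have $\psi\le a^2$ and $\rho^2\lesssim a^2$, so Lemma~\ref{lem:dec}~(b) gives $\av{y_t^2}+\av{y_t'^2}\lesssim a^2|\mb v|_1^2$. The first claim follows. The second follows from
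\[
2(x+y)(x+y')=(x+y+y')^2+x^2-y^2-y'^2\ge x^2-y^2-y'^2 .
\]

(b) As $\bbeta_i$ is feasible in~\eqref{eq:est}, $|\wh\bbeta_i|_1\le|\bbeta_i|_1$. At least half of the $\ell_1$-norm of $\mb v=\wh\bbeta_i-\bbeta_i$ is then carried by the support of $\bbeta_i$, so that $|\mb v|_1\le2\sqrt{s_i}|\mb v|_2$. In particular, $\mb v=\mb 0$ if $s_i=0$. As $\mathcal K$ is convex and symmetric, $\wh\bGamma\mb v\in2\mathcal K$. By~(a),
\[
\tfrac12\pi m_\xi|\mb v|_2^2\le\mb v^\top\wh\bGamma\mb v\le2\lambda|\mb v|_1+2\eta|\mb v|_2\le(4\sqrt{s_i}\,\lambda+2\eta)|\mb v|_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:md}}

Here $sa^2=C_0^{-1}+s/p$. We choose $C_0\ge1$ large and then $c_0\le1/C_0$ small, so that Lemma~\ref{lem:dantzig}~(b) applies. Then $\kappa^{2\epsilon}=C_0s\le1/\psi$, which ensures $\kappa\le\tau$. It remains to show that $\mb r_i\in\mathcal K$ for all $i$.

By Markov's inequality, $R\le K(n^{-1/2}+p^{-1/2})$ with probability at least $1-CK^{-2}$. We work on the intersection of this event with $\mathcal E$. As $K\le\log(n)$, we then have $\rho\le2\sqrt\delta+K/\sqrt p$. By~\eqref{eq:res} and Lemma~\ref{lem:dec}~(b),
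\[
\mb r_i=(\mb I_d\otimes\mb Q)\av{\mb Z_t(\kappa)\,\btheta_i^\top\bar\bxi_t(\tau)}
+\av{\wh\bzeta_t^{\,\kappa}\,\btheta_i^\top\bar{\mb g}_t^\tau}
+\av{\wh\bzeta_t^{\,\kappa}\,\btheta_i^\top\bar{\mb u}_t}=I+II+III .
\]
Since $\kappa^\epsilon\sqrt\psi\le1$, both choices of $\omega$ satisfy $\omega\ge L\kappa\sqrt{\delta\psi}$.

\emph{Term $I$.} By~\eqref{eq:Q}, it suffices to bound $\av{Y_t}$ for all $i$, $j$ and $1\le h\le d$, where
\begin{equation}\label{eq:Y}
Y_t=X_{j,t-h}(\kappa)\,\btheta_i^\top\bar\bxi_t(\tau)
=X_{j,t-h}(\kappa)\varepsilon_{it}-X_{j,t-h}(\kappa)\,\btheta_i^\top\{\bar\bxi_t-\bar\bxi_t(\tau)\}.
\end{equation}
The first term on the right has mean zero by Assumptions~\ref{a:ind} and~\ref{a:md}. Hence $|\E Y_t|\lesssim L\kappa\tau^{1-q}=L\kappa\sqrt{\delta\psi}\le\omega$.

In case~(i), $Y_t$ is a linear combination of the local sequences $X_{j,t-h}(\kappa)\xi_{l,t-h'}(\tau)$, with coefficients of $\ell_1$-norm at most $L$. Each of these is bounded by $\kappa\tau$. By H\"older's inequality, its second moment is at most
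\begin{equation}\label{eq:var}
\kappa^{2-2\epsilon}\,\E\big(|X_{j,t-h}|^{2\epsilon}\xi_{l,t-h'}^2\big)\lesssim\kappa^{2-2\epsilon}.
\end{equation}
Lemma~\ref{lem:dev}~(a) and a union bound over $O(p^2)$ sequences give $|\av{Y_t-\E Y_t}|\lesssim L(\kappa^{1-\epsilon}\sqrt\delta+\kappa\tau\delta)\lesssim\omega$, except with probability $O(1/p)$.

In case~(ii), $Y_t$ involves at most $s+2$ coordinates of $\{\bxi_t\}$. It thus obeys the same mixing bound as a local sequence, and Lemma~\ref{lem:dev}~(a) applies to it directly with $B=L\kappa\tau$. Since $\varepsilon_{it}=\xi_{it}-\E(\xi_{it}\mid\bxi_u,u<t)$, we have $\E|\varepsilon_{it}|^q\le2^qM_\epsilon$. So~\eqref{eq:var} holds with $\varepsilon_{it}$ in place of $\xi_{l,t-h'}$, and~\eqref{eq:Y} allows $\sigma\lesssim\kappa^{1-\epsilon}+L\kappa\tau^{-\epsilon}$. By~\eqref{eq:id}, $\sigma\sqrt\delta+B\delta\lesssim\omega$, and the union bound is again over $O(p^2)$ sequences. In both cases, $|I|_\infty\lesssim\omega$.

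\emph{Term $II$.} By~\eqref{eq:Q}, $|\wh\bzeta_t^{\,\kappa}|_\infty\lesssim\kappa$. Lemma~\ref{lem:dec}~(b) gives $|II|_\infty\lesssim L\kappa\psi/\tau=L\kappa\sqrt{\delta\psi}\le\omega$.

\emph{Term $III$.} By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:dec}~(b) and~\ref{lem:dantzig}~(a), for all $\mb v$,
\[
|\mb v^\top III|\le\av{(\mb v^\top\wh\bzeta_t^{\,\kappa})^2}^{1/2}\av{(\btheta_i^\top\bar{\mb u}_t)^2}^{1/2}\lesssim L\rho\,\big(|\mb v|_2+|\mb v|_1/\sqrt s\big).
\]

For $C_1$ large, the three bounds give $\mb v^\top\mb r_i\le\lambda|\mb v|_1+\eta|\mb v|_2$ for all $\mb v$. The right-hand side is the support function of the compact convex set $\mathcal K$, so $\mb r_i\in\mathcal K$. Lemma~\ref{lem:dantzig}~(b) yields $|\wh\bbeta_i-\bbeta_i|_2\lesssim\sqrt s\,\omega+\eta$ and the corresponding $\ell_1$-bound. The stated forms follow from $\sqrt s\,\kappa^{1-\epsilon}\asymp\kappa\asymp s^{1/(2\epsilon)}$ and $L\lesssim\sqrt s\le s^{1/(2\epsilon)}$. \qed

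\subsection{Proof of Proposition~\ref{prop:lower}}

In all the models below, $F_t$ is i.i.d.\ standard normal and independent of $\{\bxi_t\}$, and the loadings lie in $[1,2]$. The transition matrix satisfies $\mb A^2=\mb 0$ and $\|\mb A\|_2\le1$, and the innovation covariance has eigenvalues in $[1/4,4]$. As $(\mb I-z\mb A)^{-1}=\mb I+z\mb A$, Assumption~\ref{a:spec} holds with absolute constants. The process $\{\bxi_t\}$ is $1$-dependent, so Assumption~\ref{a:mix} holds with $c_\alpha=\log 2$. Competing rows differ by a multiple of the indicator vector of at least $s/3$ coordinates, so the same arguments give the statements for $\|\cdot\|_\infty$.

\emph{Part (i).} Let $m=\lfloor s/2\rfloor\ge s/3$, and let $S_1,S_2\subset\{2,\dots,p\}$ be disjoint sets of size $m$. Write $\mb 1$ for the vector of $p$ ones, and define
\[
\mb a'=\frac{L}{8m}\mb 1_{S_1},\qquad \mb v=\frac18\min\Big(\frac kp,\frac1{\sqrt{mp}}\Big)\mb 1_{S_2},\qquad
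\bGamma'=\mb I-\mb 1\mb v^\top-\mb v\mb 1^\top-\mb v\mb v^\top .
\]
Then $|\mb a'|_2^2\le3/16$ and $|\mb v|_2\le1/(8\sqrt p)$, so $|\mb v|_1\le1/8$ and $\|\bGamma'-\mb I\|_2\le0.27$. Since $\mb v^\top\mb a'=0$,
\[
\mb a:=\bGamma'\mb a'=\mb a'-(L/8)\mb v .
\]
This vector has at most $s$ non-zero entries, and $a_1=0$, $|\mb a|_2\le0.6$ and $|\mb a|_1\le L/4$. Consider the two models with i.i.d.\ Gaussian innovations and
\begin{align*}
\bLambda&=\mb 1, & \mb A&=\mb e_1\mb a^\top, & \mathrm{Cov}(\beps_t)&=\mb I-\mb A\mb A^\top,\\
\bLambda'&=\mb 1+\mb v, & \mb A'&=\mb e_1\mb a'^\top, & \mathrm{Cov}(\beps_t')&=\bGamma'-\mb A'\bGamma'\mb A'^\top .
\end{align*}
Their idiosyncratic covariance matrices are $\mb I$ and $\bGamma'$. Both models satisfy~\eqref{eq:class}, because $1+L/4\le L\le k$ and $\|\bGamma'\|_\infty\le1+1/8+k/8+1/64\le k$.

The autocovariances of $\mb X_t$ agree at lag zero, since $\mb 1\mb 1^\top+\mb I=\bLambda'\bLambda'^\top+\bGamma'$. They agree at lag one, since $\mb A=\mb A'\bGamma'$, and they vanish at higher lags. The two centred Gaussian processes therefore have the same law, while
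\[
|\mb a-\mb a'|_2=\frac L8|\mb v|_2\ge\frac L{64\sqrt3}\min\big(p^{-1/2},\sqrt s\,k/p\big).
\]

\emph{A reduction for parts (ii) and (iii).} Let $G$ be the law of a centred pair $(\mb w,y)\in\mathbb R^s\times\mathbb R$, and set $\mb a(G)=\mathrm{Cov}(\mb w)^{-1}\E(\mb wy)$. Draw the pairs $(\mb w_{t-1},y_t)$, $t\in\mathbb Z$, independently from $G$. Then $(\mb w_t,y_t)$ is a $1$-dependent VAR(1) process with white noise innovations $(\mb w_t,\,y_t-\mb a(G)^\top\mb w_{t-1})$. It satisfies Assumption~\ref{a:md} if $\E(y\mid\mb w)=\mb a(G)^\top\mb w$.

Form $\bxi_t$ from $J=\lfloor p/(s+1)\rfloor\ge\sqrt{p/s}$ independent blocks of this kind. Fill any remaining coordinates with independent standard Gaussian noise, and take $\bLambda=\mb 1$. Given two laws $G_0$ and $G_1$, let $\mathbb P_0$ be the law of the sample when all blocks use $G_0$, and $\mathbb P_j$ its law when block $j$ alone uses $G_1$. Each block of the sample depends on $n+1$ pairs. Hence, if
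\begin{equation}\label{eq:kl}
\mathrm{KL}(G_1\|G_0)\le\delta_0/128,
\end{equation}
then $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\log(J)/32$.

Theorem~2.5 of Tsybakov (2009) concerns $J+1\ge3$ parameters at mutual distance at least $2x$, with $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\gamma\log(J)$ and $\gamma<1/8$. It states that every estimator has error at least $x$, under one of these parameters, with probability at least
\[
\frac{\sqrt J}{1+\sqrt J}\Big(1-2\gamma-\sqrt{2\gamma/\log(J)}\Big).
\]
For $\gamma=1/32$ this exceeds $1/3$, and here $2x=|\mb a(G_1)-\mb a(G_0)|_2$. It remains to choose $G_0$ and $G_1$. Let $\mb u\in\mathbb R^s$ have all entries equal to $s^{-1/2}$. Let $\mb z\sim\mathcal N(\mb 0,\mb I_s)$, $g\sim\mathcal N(0,1)$ and a uniform random sign $\varsigma$ be independent.

\emph{Part (ii).} Set $b=L/(4\sqrt s)\le1/2$ and $\nu=\delta_0/256\le1/256$. Let $G_1$ be the law of $(\mb z,\,b\,\mb u^\top\mb z+g)$. Let $G_0$ give weight $1-\nu$ to $G_1$, and weight $\nu$ to the law of $(\varsigma\nu^{-1/q}\sqrt s\,\mb u,\,0)$. All coordinates have $q$-th moments bounded by an absolute constant. Also $\mathrm{KL}(G_1\|G_0)\le-\log(1-\nu)\le2\nu$, which is~\eqref{eq:kl}.

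Put $\mu=s\nu^{\epsilon/(1+\epsilon)}\le1$. Under $G_0$,
\[
\mathrm{Cov}(\mb w)=(1-\nu)\mb I+\mu\,\mb u\mb u^\top,\qquad\E(\mb wy)=(1-\nu)b\,\mb u .
\]
Under both laws the residual variance lies in $[1-\nu,5/4]$. Also $\|\bGamma_\xi(0)\|_\infty\le2$, and $\mb a(G)$ and $\E(\mb wy)$ have $\ell_1$-norms at most $L/4$. The models thus belong to $\mathcal P(s,L,k)$, and
\[
|\mb a(G_1)-\mb a(G_0)|_2=\frac{b\mu}{1-\nu+\mu}\ge\frac{b\mu}2\gtrsim L\sqrt s\,\psi_0 .
\]

\emph{Part (iii).} We let the regressors move in the direction $\mb u$ only on a rare event, on which the innovation is also large. Set $T=s^{1/(2\epsilon)}$, and let $D$ be an independent Bernoulli variable with mean $T^{-q}$. Define
\[
\mb w=(\mb I-\mb u\mb u^\top)\mb z+\varsigma DT\sqrt s\,\mb u,\qquad y=b\,\mb u^\top\mb w+T^Dg,
\]
with $b=0$ under $G_0$ and $b=T\sqrt{\delta_0}/8$ under $G_1$. Then $\E\{(\mb u^\top\mb w)^2\}=sT^{-2\epsilon}=1$, so $\mathrm{Cov}(\mb w)=\mb I$. Moreover $\E(y\mid\mb w)=b\,\mb u^\top\mb w$, and the residual variance lies in $[1,3/2]$. Next,
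\[
|b\,\mb u|_1=\big(\E|b\,\mb u^\top\mb w|^q\big)^{1/q}=b\sqrt s\le\tfrac18(s\psi_0)^{(1+\epsilon)/(2\epsilon)}\le\tfrac18,\qquad \E(T^{qD})\le2 .
\]
All coordinates therefore have bounded $q$-th moments, \eqref{eq:class} holds, and the models belong to $\mathcal P_{\rm md}(s,L,k)$. The law of $\mb w$ is common to $G_0$ and $G_1$, and $D=\ind{\mb u^\top\mb w\ne0}$. Conditioning on $\mb w$, with $b$ at its value under $G_1$,
\[
\mathrm{KL}(G_1\|G_0)=\frac{b^2\,\E\{(\mb u^\top\mb w)^2\}}{2T^2}=\frac{\delta_0}{128},\qquad
|\mb a(G_1)-\mb a(G_0)|_2=\frac18s^{1/(2\epsilon)}\sqrt{\delta_0}.
\]
This completes the proof. \qed

\begin{rem}
The construction in part~(i) also applies to the element-wise norms. Take disjoint sets $S_0,S_1,S_2$ of sizes $p_0,p_0,m\le p/3$, and a bijection $i\mapsto i'$ from $S_0$ to $S_1$. Set $\mb A'=\frac14\sum_{i\in S_0}\mb e_i\mb e_{i'}^\top$ and $\mb v=\mb 1_{S_2}/(8\sqrt{mp})$. Then $\mb A=\mb A'\bGamma'=\mb A'-\frac14\mb 1_{S_0}\mb v^\top$ has $s_0=p_0(m+1)$ non-zero entries, the two models again have the same law, and
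\[
|\mb A-\mb A'|_2=\frac1{32}\sqrt{p_0/p},\qquad|\mb A-\mb A'|_1=\frac{p_0}{32}\sqrt{m/p}.
\]
Taking $m=1$ or $p_0=\lfloor p/3\rfloor$ shows that, for bounded $L$, the terms involving $s_0\wedge p$ in Proposition~\ref{prop:wn}~(i) cannot be improved.
\end{rem}

\end{document}
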